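# A Short Proof of Input-to-State Stability for a Class of 1-D Parabolic PDEs under Backstepping Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi, Zheng, and Zhu designed an observer-based boundary controller for a linear reaction–diffusion equation whose reaction coefficient depends only on time and is continuous and bounded above. They showed that the closed loop is input-to-state stable in the spatial $L^\infty$-norm with respect to in-domain, Robin, Dirichlet, and measurement disturbances. This paper gives a short proof of their estimate for classical solutions, with the same controller and observer. A scalar rescaling removes both the time-varying coefficient and the need to prove decay. What remains is one bound, obtained by comparison with a quadratic polynomial and applied twice. The proof needs no Lyapunov functional and no inverse kernel. It gives an explicit constant and includes the endpoint of the original range of decay rates. It also extends to the spatial $L^r$-norms, $1\le r<\infty$, with the disturbances still measured in the sup-norm.

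## 1 Introduction

Backstepping constructs boundary controllers and observers for parabolic partial differential equations (PDEs) from Volterra transformations [1, 2, 3]. When disturbances are present, the natural requirement on the closed loop is input-to-state stability (ISS) [4]. This means that the state is bounded by a decaying function of the initial data plus a gain applied to the disturbances.

Using the time-invariant kernels advocated in [5], Bi, Zheng, and Zhu [6] designed an output feedback controller for a plant with a time-varying reaction coefficient. Their main theorem [6, Theorem 5.2] is an ISS estimate in the $L^\infty$-norm for the plant and the estimation error together.

The proof in [6] involves three target systems and four kernels. It transforms the observer, whose target system is driven by the boundary trace of the estimation error, both in the domain and at the Robin end. A first argument with truncated power functionals bounds the error. A second one combines such functionals with Young's and Gronwall's inequalities and then sends the exponent to infinity. This generalized Lyapunov method is surveyed in [7] and applied to other cascades in [8]; see also [9] for related work on static backstepping control. We know of no other proof of the theorem.

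Comparison arguments are another established route to ISS [10, 11]. The result closest to our needs is the fading-memory sup-norm estimate of Karafyllis and Krstic [12, Corollary 2.3] for a single equation. It could replace the truncation arguments in [6]. However, it assumes that the time derivative is continuous up to the boundary, and its proof requires differentiating a weighted sup-norm along solutions.

In this paper, we show that no decay estimate for a target system is needed. The proof rests on three observations.

1. Multiplying all signals by one function of time makes the reaction coefficient constant. A bound without decay for the rescaled loop is already the desired ISS estimate.
2. If the plant is transformed instead of the observer, the estimation error enters only through an integral in the Dirichlet condition. Its trace never has to be estimated.
3. The plant and the error are then two instances of one problem. That problem transforms into the heat equation, where the barrier $3-x-x^2$ controls all inputs at once.

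The individual devices are known. Integrating factors are classical, and one is applied to a time-varying kernel equation in [13]. Treating the estimation error as a boundary input is the usual separation argument; see [14, Theorem 7] for a disturbance-free $L^2$ version, and [15] for ISS with respect to actuator errors. The kernel computation is the standard one [1], and the barrier argument is the classical proof of the maximum principle [16]. Our contribution is to combine them so that the theorem reduces to one elementary bound, which we prove in full.

Section 2 describes the closed loop. Section 3 states the results, and Section 4 proves them. Section 5, which is not needed for the main theorem, treats the $L^r$ question raised in the conclusion of [6].

*Notation:* Let $Q_\infty:=(0,1)\times(0,\infty)$, $\overline Q_\infty:=[0,1]\times[0,\infty)$, $\overline Q_T:=[0,1]\times[0,T]$, and $D:=\{(x,z):0\le z\le x\le1\}$. We write $v[t]:=v(\cdot,t)$, and $\|\cdot\|_r$ is the norm of $L^r(0,1)$. For $\kappa\in C(D)$, set
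$$
\bar\kappa:=\max_D|\kappa|,\qquad (\mathcal T_\kappa v)(x):=v(x)-\int_0^x\kappa(x,z)v(z)\,\mathrm dz .
$$
On functions of $(x,t)$, the operator $\mathcal T_\kappa$ acts in $x$.

## 2 Problem Statement

### 2.1 Plant, Observer, and Controller

The plant considered in [6] is
$$
\begin{aligned}
u_t&=u_{xx}+\lambda(t)u+f(x,t)&&\text{in }Q_\infty,\\
u_x(0,t)&=qu(0,t)+d_0(t),&&t>0,\\
u(1,t)&=U(t)+d_1(t),&&t>0,
\end{aligned}\tag{1}
$$
with measured output $y(t):=u(0,t)+d_m(t)$. The observer is
$$
\begin{aligned}
\hat u_t&=\hat u_{xx}+\lambda(t)\hat u+p(x)\big(y(t)-\hat u(0,t)\big)&&\text{in }Q_\infty,\\
\hat u_x(0,t)&=q\hat u(0,t)-p_0\big(y(t)-\hat u(0,t)\big),&&t>0,\\
\hat u(1,t)&=U(t),&&t>0,
\end{aligned}\tag{2}
$$
and the control law is
$$
U(t):=\int_0^1k(1,z)\hat u(z,t)\,\mathrm dz.\tag{3}
$$
The estimation error is $\tilde u:=u-\hat u$. We put $u_0:=u[0]$ and $\tilde u_0:=\tilde u[0]$.

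We assume that $f\in C(\overline Q_\infty)$ and $\lambda,d_0,d_1,d_m\in C([0,\infty))$, and that a design constant $c_0>0$ is fixed with
$$
\underline c:=c_0-\sup_{t\ge0}\lambda(t)>0,\qquad q\ge0,\qquad q+p_0\ge\frac{c_0}{2}.\tag{4}
$$
In [6], the last two inequalities are required to be strict.

### 2.2 Kernel Functions and Observer Gain

By a *kernel* we mean a function $\kappa\in C^2(D)$ such that
$$
\kappa_{xx}-\kappa_{zz}=c_0\kappa,\qquad \kappa_x(x,x)+\kappa_z(x,x)=-\frac{c_0}{2}.\tag{5}
$$
The design uses kernels $k$ and $m$ with
$$
k_z(x,0)=qk(x,0),\qquad k(0,0)=0,\qquad m(1,z)=0,\tag{6}
$$
and the gain $p\in C([0,1])$ determined by
$$
\mathcal T_mp=(q+p_0)\,m(\cdot,0)-m_z(\cdot,0).\tag{7}
$$
Since $m(1,1)=0$, integrating the second equation of (5) along the diagonal gives $m(0,0)=c_0/2$.

These are standard objects. The function $k$ is the Robin kernel of [2], $m$ is a reflected Dirichlet kernel [1, Chapter 4], and (7) is a Volterra equation of the second kind. Our proof uses only the defining relations (5)–(7).

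### 2.3 Classical Solutions

We call $v$ *regular* if $v\in C(\overline Q_\infty)\cap C^{2,1}(Q_\infty)$ and $v_x$ is continuous up to $x=0$ for $t>0$. The last requirement gives the Robin condition its usual classical meaning. A *classical solution* is a pair of regular functions $(u,\hat u)$ satisfying (1)–(3).

Like [6, Theorem 5.2], our result is an estimate for solutions. Their existence is a separate question, and the compatibility conditions imposed in [6] for that purpose are not used here.

## 3 A Common Bound and ISS of the Closed-loop System

### 3.1 A Bound Shared by the Plant and the Estimation Error

After rescaling, both $u$ and $\tilde u$ will solve a problem of the form
$$
\begin{aligned}
v_t&=v_{xx}+c_0v-a(x)v(0,t)+F(x,t)&&\text{in }Q_\infty,\\
v_x(0,t)&=\beta v(0,t)+g(t),&&t>0,\\
(\mathcal T_\kappa v)(1,t)&=h(t),&&t>0.
\end{aligned}\tag{8}
$$
Here $\kappa$ is a kernel, $\beta\in\mathbb R$, $a\in C([0,1])$, $F\in C(\overline Q_\infty)$, and $g,h\in C([0,\infty))$.

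**Proposition 3.1.** *Suppose that*
$$
\mathcal T_\kappa a=\beta\kappa(\cdot,0)-\kappa_z(\cdot,0),\qquad \beta\ge\kappa(0,0).\tag{9}
$$
*If $|F|,|g|,|h|\le M$ for $0\le t\le T$, then every regular solution of (8) satisfies*
$$
\|v[t]\|_\infty\le3e^{3\bar\kappa}\big(\|v[0]\|_\infty+M\big),\qquad 0\le t\le T.
$$

We prove this in Section 4.1.

### 3.2 ISS under Output Feedback

Set
$$
\delta(t):=\|f[t]\|_\infty+|d_0(t)|+|d_1(t)|+|d_m(t)|,\qquad P:=1+|p_0|+\|p\|_\infty .
$$

**Theorem 3.2.** *Under the assumptions of Section 2, every classical solution of (1)–(3) satisfies*
$$
\|u[T]\|_\infty+\|\tilde u[T]\|_\infty\le C\Big(e^{-\sigma T}\big(\|u_0\|_\infty+\|\tilde u_0\|_\infty\big)+\max_{0\le t\le T}e^{-\sigma(T-t)}\delta(t)\Big)\tag{10}
$$
*for all $T>0$ and all $\sigma\in(0,\underline c\,]$, where $C:=12Pe^{4\bar k+3\bar m}$.*

The maximum in (10) is at most
$$
\|f\|_{L^\infty((0,T);L^\infty(0,1))}+\|d_0\|_{L^\infty(0,T)}+\|d_1\|_{L^\infty(0,T)}+\|d_m\|_{L^\infty(0,T)}.
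$$
Moreover, $C$ depends only on $p_0$, $\|p\|_\infty$, $\bar k$, and $\bar m$, all of which are permitted in the constant of [6]. Hence Theorem 3.2 contains [6, Theorem 5.2], which is stated for $\sigma\in(0,\underline c)$. The value of $C$ is not optimized.

## 4 ISS Assessment

### 4.1 Proof of Proposition 3.1

**Step 1:** pass to the heat equation. Put
$$
I(x,t):=\int_0^x\kappa(x,z)v(z,t)\,\mathrm dz,\qquad w:=v-I=\mathcal T_\kappa v,
$$
and
$$
R(x,t):=F(x,t)-a(x)v(0,t),\qquad B(x,t):=\kappa(x,0)v_x(0,t)-\kappa_z(x,0)v(0,t).
$$
We compute $I_{xx}$ by Leibniz's rule. We compute $I_t$ by inserting $v_t=v_{xx}+c_0v+R$ and integrating by parts twice. This gives
$$
\begin{aligned}
I_{xx}&=\kappa(x,x)v_x+\big(2\kappa_x(x,x)+\kappa_z(x,x)\big)v+\int_0^x\kappa_{xx}v\,\mathrm dz,\\
I_t&=\kappa(x,x)v_x-\kappa_z(x,x)v-B+\int_0^x\big((\kappa_{zz}+c_0\kappa)v+\kappa R\big)\,\mathrm dz.
\end{aligned}
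$$
To justify the second formula, first integrate over $[\varepsilon,x]$. The resulting expression involves only $v$, $v_x$, and $R$, so it converges locally uniformly in $t>0$ as $\varepsilon\downarrow0$. Since $I_x=\kappa(x,x)v+\int_0^x\kappa_xv\,\mathrm dz$ is continuous up to $x=0$, the function $w$ is regular.

By (5), $I_t-I_{xx}=c_0v-B+\int_0^x\kappa R\,\mathrm dz$, and therefore
$$
w_t-w_{xx}=\mathcal T_\kappa R+B.
$$
The Robin condition and (9) give $B=(\mathcal T_\kappa a)(x)\,v(0,t)+\kappa(x,0)g(t)$, so the terms containing $v(0,t)$ cancel. With $b:=\beta-\kappa(0,0)\ge0$, we obtain
$$
\begin{aligned}
w_t-w_{xx}&=\mathcal T_\kappa F+\kappa(x,0)g(t),\\
w_x(0,t)-bw(0,t)&=g(t),\\
w(1,t)&=h(t).
\end{aligned}\tag{11}
$$
For $t\le T$, all three right-hand sides are bounded in absolute value by $L:=(1+2\bar\kappa)M$.

**Step 2:** compare with a quadratic. Let $H:=\|w[0]\|_\infty$, fix $\mu>L$, and set
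$$
\zeta:=w-H-\mu(3-x-x^2).
$$
Since $1\le3-x-x^2\le3$ on $[0,1]$, we have $\zeta<0$ on the sides $t=0$ and $x=1$ of $\overline Q_T$. Suppose that $\zeta$ has a positive maximum over $\overline Q_T$ at $(x,t)$. Then $t>0$ and $x<1$.

- If $x=0$, then $w(0,t)>0$. Hence $\zeta_x(0,t)=bw(0,t)+g(t)+\mu>0$, which is impossible at a maximum.
- If $0<x<1$, then $\zeta_t\ge0\ge\zeta_{xx}$ at this point. But (11) gives $\zeta_t-\zeta_{xx}\le L-2\mu<0$.

Thus $\zeta\le0$. Applying the same argument to $-w$ and letting $\mu\downarrow L$ yields
$$
|w|\le H+3L\quad\text{on }\overline Q_T.\tag{12}
$$

**Step 3:** return to $v$. The definition of $w$ gives
$$
|v(x,t)|\le|w(x,t)|+\bar\kappa\int_0^x|v(z,t)|\,\mathrm dz.
$$
Gronwall's inequality in $x$ yields the first of the following bounds, and the second is immediate:
$$
\|v[t]\|_\infty\le e^{\bar\kappa}\|w[t]\|_\infty,\qquad \|w[0]\|_\infty\le(1+\bar\kappa)\|v[0]\|_\infty.\tag{13}
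$$
The proposition follows from (12), (13), and $1+2\bar\kappa\le e^{2\bar\kappa}$. $\blacksquare$

### 4.2 Proof of Theorem 3.2

**Step 1:** rescale the loop. Let
$$
\rho(t):=\exp\int_0^t\big(c_0-\lambda(s)\big)\,\mathrm ds.
$$
Multiplying $u,\hat u,U,y,f,d_0,d_1,d_m$ by $\rho$ produces a classical solution of (1)–(3) with the same gains and initial data, and with $\lambda$ replaced by $c_0$. It therefore suffices to prove, for $\lambda\equiv c_0$, that
$$
\|u[T]\|_\infty+\|\tilde u[T]\|_\infty\le CN,\tag{14}
$$
where
$$
N:=\|u_0\|_\infty+\|\tilde u_0\|_\infty+\Delta,\qquad \Delta:=\max_{0\le t\le T}\delta(t).
$$
Indeed, (10) follows by applying (14) to the rescaled signals, dividing by $\rho(T)$, and using $\rho(t)/\rho(T)\le e^{-\sigma(T-t)}$ for $0\le t\le T$. This is the only use of the first condition in (4). From now on, $\lambda\equiv c_0$.

**Step 2:** bound the estimation error. Subtract (2) from (1), and use $y-\hat u(0,\cdot)=\tilde u(0,\cdot)+d_m$ and $m(1,\cdot)=0$. This shows that $\tilde u$ solves (8) with
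$$
(\kappa,a,\beta)=(m,\,p,\,q+p_0),\qquad (F,g,h)=(f-pd_m,\ d_0+p_0d_m,\ d_1).
$$
Condition (9) holds by (7) and $q+p_0\ge c_0/2=m(0,0)$. Proposition 3.1 with $M=P\Delta$ gives
$$
\|\tilde u[t]\|_\infty\le E:=3Pe^{3\bar m}N,\qquad 0\le t\le T.\tag{15}
$$

**Step 3:** bound the plant. Substituting $\hat u=u-\tilde u$ in (3) shows that $u$ solves (8) with
$$
(\kappa,a,\beta)=(k,\,0,\,q),\qquad (F,g,h)=\Big(f,\ d_0,\ d_1-\int_0^1k(1,z)\tilde u(z,\cdot)\,\mathrm dz\Big).
$$
Condition (9) holds by (6) and $q\ge0$. By (15), we may take $M=\Delta+\bar kE$ in Proposition 3.1. Since $N\le E$, we get
$$
\|u[T]\|_\infty\le3e^{3\bar k}(N+\bar kE)\le3e^{4\bar k}E.
$$
Adding (15) bounds the left-hand side of (14) by $4e^{4\bar k}E=CN$. $\blacksquare$

**Remark 4.1.** The other two theorems of [6] are contained in this argument. Step 2 does not use the form of $U$, so Steps 1 and 2, with $\|u_0\|_\infty$ omitted from $N$, give the ISS of the error system [6, Theorem 4.1]. Under the state feedback $U(t)=\int_0^1k(1,z)u(z,t)\,\mathrm dz$, Step 3 has $h=d_1$. Step 1 and Proposition 3.1 then give [6, Theorem 3.2], with constant $3e^{3\bar k}$.

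## 5 ISS in the $L^r$-Norm

The conclusion of [6] leaves open the ISS of the closed loop in Lebesgue norms with exponent in $[2,\infty)$, and identifies the trace $\tilde u(0,t)$ as the obstacle. That trace cancels in (11) and does not occur in the equations for the plant, so the proof carries over.

**Corollary 5.1.** *Let $1\le r<\infty$. Under the assumptions of Theorem 3.2, estimate (10) remains valid when $u[T]$, $\tilde u[T]$, $u_0$, and $\tilde u_0$ are measured in $\|\cdot\|_r$. The constant $C$ and the function $\delta$ are unchanged; in particular, $f$ is still measured in the sup-norm.*

*Proof.* In Step 2 of Section 4.1, replace the constant $H$ by the function $H(x,t)$ obtained by convolving the even, $2$-periodic extension of $|w[0]|$ with the heat kernel on $\mathbb R$. This function is regular, even and $2$-periodic in $x$, and satisfies
$$
H\ge0,\qquad H[0]=|w[0]|,\qquad H_t=H_{xx},\qquad H_x(0,t)=0.
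$$
Every line of that step remains valid, so (12) holds. Minkowski's integral inequality over one period gives $\|H[t]\|_r\le\|w[0]\|_r$. Hence
$$
\|w[t]\|_r\le\|w[0]\|_r+3L,\qquad 0\le t\le T.
$$

Both bounds in (13) also hold in $\|\cdot\|_r$. The second follows from $\|\cdot\|_1\le\|\cdot\|_r$. For the first, Gronwall's inequality gives
$$
|v(x,t)|\le|w(x,t)|+\int_0^x\bar\kappa e^{\bar\kappa(x-z)}|w(z,t)|\,\mathrm dz,
$$
and Young's convolution inequality bounds the $L^r$-norm of the integral by $(e^{\bar\kappa}-1)\|w[t]\|_r$.

Thus Proposition 3.1 holds in $\|\cdot\|_r$ with the same constant. Finally, $\big|\int_0^1k(1,z)\tilde u(z,t)\,\mathrm dz\big|\le\bar k\|\tilde u[t]\|_r$, so Section 4.2 applies with the states measured in $\|\cdot\|_r$. $\blacksquare$

## 6 Conclusion

The output feedback theorem of [6] follows from a rescaling and two applications of one bound for the heat equation. For classical solutions, the same argument gives the decay rate $\underline c$, a fading-memory dependence on the disturbances, and estimates in every spatial $L^r$-norm. The rescaling relies on $\lambda$ being independent of $x$. Reaction coefficients that vary in both space and time are not covered.
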